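\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}

\newcommand{\ee}{{\mathrm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Communication Cost of a Strict Queue Limit in Hyper-Scalable Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dispatcher that must keep every queue of a parallel-server system at or below a limit~$K$ needs feedback from the servers.
Van der Boor, Borst and Van Leeuwaarden determined how much feedback is needed when servers only answer probes, and left open what is possible when servers may take the initiative.
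We answer this question for all algorithms, including those that convey information by silence, assuming identical first-come-first-served servers, a common clock, and instantaneous and reliable messages.

For log-concave job size densities we prove a universal upper bound on the throughput at $\delta$ messages per server per time unit.
For exponential job sizes, a scheme that offers jobs periodically and lets full servers veto them comes within $2K\delta$ of this bound as the number of servers grows, and we give an exact variational formula for the least message rate that sustains load~$\lambda$ in this limit.
At fixed $\lambda<1$ and large~$K$ that rate is asymptotic to $(1-\sigma)(\lambda-\sigma)\sigma^K$, where $\sigma\in(0,1)$ solves $\sigma=\ee^{-(1-\sigma)/\lambda}$, whereas probing requires at least $\lambda/K$.
At full load it is asymptotic to $4/K^2$, and a Brownian problem describes the transition.
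Finally, at fixed $\lambda<1$ and as $K\to\infty$, periodic offers with vetoes remain optimal, including the leading constant, for regularly varying job sizes of index above one, and for light-tailed job sizes that satisfy a Cram\'er condition and have a uniform component.
\end{abstract}

\section{Introduction}

Load balancing algorithms use information about the servers to keep queues short, and in large systems the cost of moving that information is a design constraint.
When jobs are small, even one message per job can be too much.
This raises the question of which guarantees can be given on a much smaller budget.

Van der Boor, Borst and Van Leeuwaarden~\cite{BBL20} made this question precise by imposing a strict queue limit: a job may be admitted only if it is certain to take one of the first $K$ positions at its server.
For dispatcher-driven algorithms, in which servers do nothing but answer probes, they found the exact many-server throughput $\lambda^*(\delta,K)$ that can be obtained with $\delta$ messages per server per time unit.
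Their upper bound counts the admissions, or `passes', that an answer can justify.
An answer is worth at most $K$ passes, so $\lambda^*(\delta,K)\le K\delta$.

This count fails once servers decide when to speak, because the absence of a message can then certify that there is room in a queue~\cite{BBZ20}.
The concluding section of~\cite{BBL20} therefore raises the problem of finding a larger bound that also covers pull-based algorithms.
Without such a bound, it is not known how much communication the queue limit itself requires.

In this paper we solve that problem, with no restriction on the timing or content of messages.
For exponential job sizes and any fixed load below one, the required message rate turns out to be exponentially small in~$K$.
We find both the exponent and the constant, and a simple scheme that attains them.

\paragraph{Model set-up and veto scheme}

There are $N$ identical servers of unit speed, initially empty.
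Jobs arrive at a dispatcher as a Poisson process of rate $\lambda N$, and each is at once forwarded to a server or blocked.
Job sizes are positive and i.i.d.\ with mean one, and become known only through service.
A server handles its jobs in order of arrival (FCFS) and is allowed to pause.
An algorithm has queue limit~$K$ if, almost surely, no server ever holds more than $K$ jobs.

All parties share a clock, have unlimited memory and may randomize.
Any party may send any message to any other at any time, and messages arrive instantly and without loss.
A server can be observed only through the messages that it does or does not send.
We charge for messages sent by servers, so a probe together with its answer counts once, as in~\cite{BBL20}.
Our schemes use no messages from the dispatcher, so the results are the same if those are charged too.
The \emph{throughput} is the lower limit, as $T_0\to\infty$, of the expected number of admissions in $[0,T_0]$ divided by $NT_0$.
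The \emph{message rate} is the corresponding upper limit for messages.

For $\lambda\in(0,1]$, let $\delta^*(\lambda,K)$ be the infimum of all $\delta$ for which there are algorithms, one for each~$N$, with queue limit~$K$, message rate at most~$\delta$, and throughput tending to~$\lambda$ as $N\to\infty$.
This is the least message rate at which blocking vanishes.

In the \emph{veto scheme}, each server is offered a job every $\tau$ time units.
A server that has room at such an instant says nothing, and a full server sends a veto, after which the offers are suspended for a while.

\paragraph{Main contributions}

First, we prove an upper bound on the throughput of every algorithm, for every $N$, $K$ and~$\delta$, when job sizes have a log-concave density (Theorem~\ref{th:bound}).
The bound is $\lambda^\circ(\delta,K)+K\delta$, where $\lambda^\circ(\delta,K)$ is determined by the mean time to overflow of a single queue with evenly spaced arrivals.
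The proof charges each silent period for its cumulative hazard of ending, which has mean at most one.
It then bounds the hazard of an arbitrary arrival pattern by that of even spacing.
For exponential job sizes, the veto scheme sustains load $\lambda^\circ(\delta,K)-K\delta$ as $N\to\infty$ (Theorem~\ref{th:veto}).
Thus the entire throughput available to dispatcher-driven algorithms reappears as an error term.

Second, for exponential job sizes we express $\delta^*(\lambda,K)$ exactly through a single-server stopping problem (Theorem~\ref{th:exact}).
We obtain its first-order asymptotics in every regime where it tends to zero, and an elementary formula that is correct up to absolute constant factors for all $\lambda$ and~$K$ (Theorem~\ref{th:asym}).

Third, we show that the veto scheme is asymptotically optimal at fixed $\lambda<1$, as $K\to\infty$, for broad classes of light-tailed and heavy-tailed job sizes that need not be log-concave (Theorem~\ref{th:general}).

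\paragraph{Background on load balancing with sparse feedback}

Joining the shortest of $d$ sampled queues takes $d$ probes per job~\cite{Mitzenmacher01,VDK96}.
Join-the-Idle-Queue takes at most one message per job and makes waiting vanish in large systems~\cite{Lu11,Stolyar15}.
Gamarnik, Tsitsiklis and Zubeldia~\cite{GTZ18} studied how delay depends jointly on memory and message rate.
Schemes for arbitrarily small message rates were introduced in~\cite{BBL19}, and Hellemans, Kielanski and Van Houdt~\cite{HKV22} used the cavity method to compute the maximum queue length of push and pull versions for phase-type job sizes.

The idea of signalling by silence at agreed instants is due, in this setting, to Van der Boor, Zubeldia and Borst~\cite{BBZ20}.
They use it to identify idle servers and obtain vanishing waiting times with less than one message per job.
The veto scheme applies their idea to a general queue limit.
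Mendelson and Kuang~\cite{MK22} let a server report only when the dispatcher's estimate of its queue is off by~$x$, which takes $O(1/x^2)$ messages per job.
Corollary~\ref{cor:full} below uses the same mechanism, and our contribution at full load is the matching converse.
Jagannathan, Modiano and Zheng~\cite{JMZ11} study a related trade-off between control rate and congestion probability for flow control of one queue.

That regular arrivals minimize mean delay is classical, and so is the proof by convexity and averaging over shifts~\cite{Hajek83,AGH03}.
We apply this averaging to the logarithm of a survival probability, with concavity supplied by Pr\'ekopa's theorem~\cite{Prekopa73}.
Decoupling servers by putting prices on shared constraints goes back to Whittle~\cite{Whittle88}, and symmetrization arguments for threshold reporting appear in~\cite{HMY08}.
The device of pausing a server while it waits for a job is taken from~\cite{BBL20}.

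\paragraph{Organization of the paper}

Section~\ref{sec:main} contains the upper bound, the veto scheme and the results on $\delta^*$ for exponential job sizes.
Section~\ref{sec:num} compares them numerically with the dispatcher-driven optimum, and Section~\ref{sec:ext} extends them to other job sizes.
The longer proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open.

\section{Main results}\label{sec:main}

For exponential job sizes, the results of this section are as follows:
\begin{itemize}
\item no algorithm has throughput above $\lambda^\circ(\delta,K)+K\delta$ (Subsection~\ref{subsec:bound});
\item the veto scheme sustains load $\lambda^\circ(\delta,K)-K\delta$ as $N\to\infty$ (Subsection~\ref{subsec:veto});
\item $\delta^*(\lambda,K)$ has an exact variational formula and sharp asymptotics (Subsection~\ref{subsec:rate}).
\end{itemize}

\subsection{Universal upper bound}\label{subsec:bound}

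Let $S,S_1,S_2,\dots$ be i.i.d.\ job sizes.
For $m\ge1$ and $x\in\R_+^{m+K-1}$, write $|x|=\sum_i x_i$ and define
\begin{equation}\label{eq:Em}
E_m(x)=\{S_j+\dots+S_n\le x_j+\dots+x_{n+K-1}\ \text{ for all } 1\le j\le n\le m\}.
\end{equation}
Consider an initially empty, work-conserving server at which job $i+1$ arrives $x_i$ time units after job~$i$.
Then $E_m(x)$ is the event that each job $n\le m$ has left when job $n+K$ arrives.
Put $P_m(x)=\PP(E_m(x))$, and write $P_m(\tau)$ when all gaps equal~$\tau$.

With all gaps equal to~$\tau$, let $J$ be the first $n$ such that job~$n$ is still present when job $n+K$ arrives, and set
\[
n_K(\tau)=\E J=\sum_{m\ge0}P_m(\tau),\qquad P_0=1.
\]
This is finite exactly when $\PP(S>\tau)>0$.
If $S$ has a density, then $\tau n_K(\tau)$ increases continuously from $0$ to $\infty$ on that range.
For $\delta>0$ we can then define
\begin{equation}\label{eq:lcirc}
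\lambda^\circ(\delta,K)=1/\tau,\qquad\text{where }\ \tau\, n_K(\tau)=1/\delta .
\end{equation}

\begin{theorem}\label{th:bound}
Suppose that the job sizes have a log-concave density.
For all $N$ and~$\lambda$, every algorithm with queue limit~$K$ and message rate at most $\delta>0$ has throughput at most $\lambda^\circ(\delta,K)+K\delta$.
\end{theorem}

We first record the one property of algorithms on which all our converse results rest.
Fix a server and a horizon~$T_0$.
The messages of this server cut $[0,T_0]$ into \emph{cycles}.
At the start of a cycle, let $\G$ be generated by the history of the server so far, together with the whole arrival process, all random seeds and the job size sequences of all other servers.
The rest of the system receives no input from the server during the cycle.
Hence there is a $\G$-measurable \emph{timetable} $t_1\le t_2\le\dots\le\infty$, consisting of the instants at which the server would be sent jobs if it never spoke again.
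The jobs that it actually receives in the cycle arrive at the first $M$ of these instants, for some random~$M$.
The sizes of the jobs on the timetable are i.i.d.\ and independent of~$\G$.

The first lemma holds for any job size distribution.

\begin{lemma}\label{lem:count}
Let $a,b,c\ge0$ be such that $-\log P_m(x)\ge am-b|x|-c$ for all $m\ge 1$ and $x\in\R_+^{m+K-1}$.
Then every algorithm with queue limit~$K$, throughput~$\nu$ and message rate at most~$\delta$ satisfies
\[
(1+c+aK)\,\delta\ge a\nu-b .
\]
\end{lemma}

\begin{proof}
Consider a cycle of length~$T$, put $M'=(M-K)^+$, and let
\[
H_m=-\log\PP(M'\ge m\mid\G),\qquad m\ge0.
\]
The sequence $H_m$ is nondecreasing.
The event $H_{M'}\ge h$ requires $M'$ to reach the first index~$m$ with $H_m\ge h$, so it has conditional probability at most $\ee^{-h}$.
Therefore $\E[H_{M'}\mid\G]\le1$.

Job~$n$ of the cycle cannot leave before $t_j+S_j+\dots+S_n$, for any $j\le n$.
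By the queue limit, $M'\ge m\ge1$ thus implies $E_m(x)$ almost surely, where $x_i=t_{i+1}-t_i$.
It follows that $H_m\ge am-b(t_{m+K}-t_1)-c$ whenever $t_{m+K}<\infty$.
Hence $H_{M'}\ge aM'-bT-c$, which is also true when $M'=0$.
We obtain
\[
a\,\E[M\mid\G]\le 1+c+aK+b\,\E[T\mid\G].
\]
Now sum over the cycles of all servers.
The number of cycles of a server is one more than its number of messages, and their lengths add up to~$T_0$.
Dividing by $NT_0$ and letting $T_0\to\infty$ gives the claim.
\end{proof}

Constraints in~\eqref{eq:Em} that involve disjoint sets of jobs are independent, so $P_{m+m'}(\tau)\le P_m(\tau)P_{m'}(\tau)$.
By Fekete's lemma,
\begin{equation}\label{eq:gamma}
\gamma(\tau):=\lim_{m\to\infty}-\frac1m\log P_m(\tau)=\sup_{m\ge1}-\frac1m\log P_m(\tau)\in[0,\infty].
\end{equation}
The next lemma bounds the survival probability under any timetable in terms of this decay rate.

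\begin{lemma}\label{lem:even}
If the job sizes have a log-concave density, then $\gamma$ is convex, and $-\log P_m(x)\ge m\,\gamma(|x|/m)$ for all $m$ and~$x$.
\end{lemma}

\begin{proof}
The constraints~\eqref{eq:Em} define a convex set of pairs $((S_1,\dots,S_m),x)$.
Marginals of log-concave functions are log-concave~\cite{Prekopa73}, so $P_m(x)$ is log-concave in~$x$.
In particular, $\gamma$ is a limit of convex functions.

Put $t_1=0$, $t_{i+1}=t_i+x_i$ and $s=|x|=t_{m+K}$.
Define a periodic timetable by
\[
\tilde t_{K+i+km}=t_{K+i}+ks,\qquad 1\le i\le m,\quad k\in\mathbb Z .
\]
It is nondecreasing and $\tilde t_K=0$, so $\tilde t_j\le t_j$ for $1\le j\le m+K$, with equality for $j>K$.
Its gaps $z_i=\tilde t_{i+1}-\tilde t_i$ have period~$m$ and average $s/m$.

Divide the first $rm$ jobs into $r$ consecutive blocks of length~$m$, and suppose that the sizes in each block satisfy $E_m(x)$.
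Hold job $km+j$, for $1\le j\le m$, back until time $ks+t_j\ge\tilde t_{km+j}$.
By induction on~$k$, this job leaves by time $ks+t_{j+K}=\tilde t_{km+j+K}$; in particular, each block is finished by the time the next one starts.
Without holding back, jobs leave no later.
Hence
\[
P_{rm}(z_1,z_2,\dots)\ge P_m(x)^r .
\]
Dropping constraints gives $P_{(r-1)m}(z_{k+1},z_{k+2},\dots)\ge P_m(x)^r$ for $k=0,\dots,m-1$.
The average of these $m$ shifted gap vectors is constant and equal to $s/m$.
Log-concavity now yields $P_{(r-1)m}(s/m)\ge P_m(x)^r$, and we let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Let $\tau$ be as in~\eqref{eq:lcirc}, and suppose that the throughput is $\nu=1/\tau'+K\delta$ with $0<\tau'<\tau$.
The function $\gamma$ is convex, nonincreasing and, by~\eqref{eq:gamma}, lower semicontinuous.
It is therefore the supremum of its minorants of the form $t\mapsto a-bt$ with $a,b\ge0$.
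For each of them, Lemmas~\ref{lem:count} and~\ref{lem:even} give $\delta\ge(a-b\tau')/\tau'$.
So $\delta\ge\gamma(\tau')/\tau'$.

By~\eqref{eq:gamma} we also have $n_K(\tau')\ge\sum_{m\ge0}\ee^{-m\gamma(\tau')}\ge1/\gamma(\tau')$.
Thus
\[
\delta\ge\frac1{\tau' n_K(\tau')}>\frac1{\tau n_K(\tau)}=\delta,
\]
a contradiction.
\end{proof}

\paragraph{Properties of $n_K$}

Let the job sizes be exponential.
For $\tau>1$, let $\sigma\in(0,1)$ solve $\sigma=\ee^{-(1-\sigma)\tau}$, which is the familiar root for the D/M/1 queue, and put
\[
\ell=-\log\sigma=(1-\sigma)\tau,\qquad g(\tau)=(1-\sigma)(1-\sigma\tau)\sigma^K .
\]
The following proposition is proved in Subsection~\ref{subsec:walk}.

\begin{proposition}\label{prop:nK}
For exponential job sizes and all $\tau>0$,
\begin{equation}\label{eq:nK}
n_K(\tau)=1+\sum_{j=0}^{K-1}\int_0^{(K-j)\tau}\ee^{z}\,\frac{(-z)^j}{j!}\,\mathrm dz .
\end{equation}
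For $\tau>1$ we have $1-(1+4K\ell)\sigma^K\le g(\tau)\,n_K(\tau)\le1$.
\end{proposition}

\subsection{The veto scheme}\label{subsec:veto}

It is convenient to design protocols for one server and a dispatcher that has a job available whenever it wants one.
We call such a protocol a \emph{rule} if it respects the queue limit and consists of i.i.d.\ rounds, with finite positive mean length and finite mean numbers of jobs and messages per round.
Each rule has a long-run throughput~$\nu$ and message rate~$d$.

A rule is run in the $N$-server system as follows, with a small parameter $\eta>0$.
Whenever the rule calls for a job, the server and the dispatcher both stop the rule's clock for exactly $\eta$ time units, and the server pauses.
During this time the dispatcher holds one \emph{pass} for the server, which it may spend on an arriving job.
If the pass expires, the server inserts a dummy job with a freshly sampled size, and later serves it by idling.
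In this way the queue limit is respected and the servers evolve independently.

\begin{proposition}\label{prop:impl}
Let $(\nu,d)$ be a convex combination of $(0,0)$ and the pairs of finitely many rules.
For every~$\lambda$ there are algorithms, one for each~$N$, with queue limit~$K$ and message rate at most~$d$, whose throughput tends to $\min\{\lambda,\nu\}$.
\end{proposition}

The proof is in Subsection~\ref{subsec:impl}.

For exponential job sizes, the veto scheme uses the following rule.
A round starts with $K$ jobs present, which the server treats as if they arrived at times $0,\tau,\dots,(K-1)\tau$.
Further jobs are due at times $K\tau,(K+1)\tau,\dots$.
If the server is full when a job is due, it sends a veto.
That job is then not sent, and a new round starts.

\begin{theorem}\label{th:veto}
Let the job sizes be exponential and take $\tau=1/\lambda^\circ(\delta,K)$.
The veto scheme has queue limit~$K$ and message rate at most~$\delta$.
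If $\eta\to0$ slowly enough as $N\to\infty$, its limiting throughput is at least $\min\{\lambda,\lambda^\circ(\delta,K)-K\delta\}$.
\end{theorem}

\begin{proof}
The rounds are i.i.d.\ by the memoryless property.
A round lasts $(J+K-1)\tau$ time units, brings $J-1$ new jobs and contains one message.
Hence, for any $\tau>0$,
\begin{equation}\label{eq:vetorates}
d=\frac1{(n_K(\tau)+K-1)\tau}\le\frac1{\tau n_K(\tau)},\qquad \nu=(n_K(\tau)-1)\,d=\frac1\tau-Kd .
\end{equation}
Now apply Proposition~\ref{prop:impl}.
\end{proof}

\subsection{The minimal message rate}\label{subsec:rate}

In this subsection job sizes are exponential, and we generate potential service completions by a unit-rate Poisson process~$\Pi$.
Let $A:[0,\infty)\to\{K,K+1,\dots\}$ be deterministic, nondecreasing and right-continuous.
If a work-conserving server has received $A(t)$ jobs by time~$t$, then its numbers of wasted completions, actual completions and jobs present are
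\[
L(t)=\sup_{s\le t}\,(\Pi(s)-A(s))^+,\qquad D=\Pi-L,\qquad Q=A-D .
\]
A \emph{plan} is such a function~$A$ together with a bounded stopping time~$T$ of~$\Pi$ such that $Q\le K$ on $[0,T)$.
Define
\[
V_K(r)=\sup_{\text{plans}}\E[D(T)-rT]=\sup_{\text{plans}}\E[(1-r)T-L(T)],\qquad 0<r\le1 .
\]

\begin{theorem}\label{th:exact}
For exponential job sizes, all $K\ge1$ and all $\lambda\in(0,1]$,
\[
\delta^*(\lambda,K)=\sup_{0<r<\lambda}\frac{\lambda-r}{V_K(r)} .
\]
\end{theorem}

\begin{proof}
Suppose that a server starts with $k\le K$ jobs, receives a deterministic number $A_0(t)$ of further jobs by time~$t$, possibly pauses, and respects the queue limit before a bounded stopping time~$T$.
Replace its input by $A=\max\{K,k+A_0\}$ and remove the pauses.
This can only increase the number of completions by any time, and hence the new queue is still at most~$K$ before~$T$.
So $(A,T)$ is a plan, and the original server satisfies
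\begin{equation}\label{eq:restart}
\E[\text{number of completions in }[0,T]-rT]\le V_K(r).
\end{equation}
Conditionally on~$\G$, this applies to each cycle of an arbitrary algorithm.
Admissions exceed completions by at most $K$ per server, so summing over cycles gives $\nu\le r+\delta V_K(r)$.
This proves the lower bound on~$\delta^*$.

Conversely, a plan with $\E T>0$ defines a rule.
The dispatcher follows~$A$ until the server reports its queue length at time~$T$, and then fills the queue up to~$K$.
The server simulates $\Pi$ while it is idle.
This rule has $\nu=\E D(T)/\E T$ and $d=1/\E T$.

Take the convex hull of these pairs and $(0,0)$, add all pairs with smaller~$\nu$ or larger~$d$, and let $\mathcal C$ be the closure.
By Proposition~\ref{prop:impl} and a diagonal argument, $(\lambda,\delta)\in\mathcal C$ implies $\delta^*(\lambda,K)\le\delta$.
If $0\le\delta<\delta^*(\lambda,K)$, then separation yields $\alpha,\beta\ge0$ and~$r$ with
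\[
\alpha\lambda-\beta\delta>r>\alpha\nu-\beta d\qquad\text{for all }(\nu,d)\in\mathcal C .
\]
Since $(0,0)\in\mathcal C$, we have $r>0$ and thus $\alpha>0$, so we may take $\alpha=1$.
The second inequality then gives $V_K(r)\le\beta$.
The first gives $r<\lambda$ and $\delta<(\lambda-r)/V_K(r)$.
\end{proof}

\begin{corollary}\label{cor:full}
We have $V_K(r)\ge(1-r)K^2/4$, and hence $\delta^*(\lambda,K)\le4/K^2$ for all $\lambda\le1$.
\end{corollary}

\begin{proof}
Let $A(t)=\max\{K,\lfloor t+K/2\rfloor+1\}$, and let $T$ be the exit time of $\Pi(t)-t$ from $(-K/2,K/2]$.
Before~$T$ we have $1\le A-\Pi\le K$, so $L(T)=0$.
Moreover, $\E T=\E(\Pi(T)-T)^2\ge K^2/4$.
Use the plans $(A,T\wedge U)$ and let $U\to\infty$.
\end{proof}

Near full load, plans have a Brownian counterpart.
Let $Y$ be a c\`adl\`ag process with $Y(0)=0$.
A \emph{strategy of width~$w$} for~$Y$ is a deterministic c\`adl\`ag function~$\psi$ together with a bounded stopping time~$T$ of~$Y$ such that $Z\le w$ on $[0,T)$, where
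\[
L(t)=\sup_{s\le t}\,(Y(s)-\psi(s))^+,\qquad Z=\psi-Y+L .
\]
Its \emph{payoff} at $x\ge0$ is $\E[xT-L(T-)]$, with $L(0-)=0$.
Let $v(x)$ be the supremum of the payoffs of the strategies of width one for a standard Brownian motion~$B$, and put
\[
\Phi(y)=\sup_{x>y}\frac{x-y}{v(x)},\qquad y\ge0 .
\]

\begin{theorem}\label{th:asym}
Let the job sizes be exponential.
For $\lambda<1$, let $\sigma\in(0,1)$ solve $\sigma=\ee^{-(1-\sigma)/\lambda}$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item If $\lambda$ and $K$ vary in any way such that $\sigma^K\to0$, then
\[
\delta^*(\lambda,K)\sim(1-\sigma)(\lambda-\sigma)\,\sigma^K ,
\]
and the veto scheme attains this rate asymptotically.
\item If $K\to\infty$ and $K(1-\lambda)\to y\in[0,\infty)$, then $K^2\delta^*(\lambda,K)\to\Phi(y)\in(0,4]$.
Moreover, $\Phi(0)=4$, and $\Phi(y)\sim2y^2\ee^{-2y}$ as $y\to\infty$.
\item There is an absolute constant~$C$ such that, for all $K\ge1$ and $\lambda\in(0,1]$,
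\[
\frac1C\le\frac{\delta^*(\lambda,K)}{\Delta(\lambda,K)}\le C,\qquad\text{where }\ \Delta(\lambda,K)=\frac{(1-\sigma)(\lambda-\sigma)\,\sigma^K}{(1-\sigma^K)^2},
\]
extended continuously by $\Delta(1,K)=1/(2K^2)$.
\end{enumerate}
\end{theorem}

The proof is in Subsections~\ref{subsec:walk} and~\ref{subsec:brown}.
Part~(i) covers fixed $\lambda<1$ with $K\to\infty$, fixed~$K$ with $\lambda\to0$, and heavy traffic with $K(1-\lambda)\to\infty$.
In these regimes nothing is gained, to first order, from long messages, early warnings or coordination between servers.
Part~(ii) shows that the plan of Corollary~\ref{cor:full} is asymptotically optimal at full load.

\section{Numerical benchmarks}\label{sec:num}

For exponential job sizes and $K=2$, formula~\eqref{eq:nK} reads $n_2(\tau)=\ee^{2\tau}+(1-\tau)\ee^\tau-1$.
Table~\ref{tab} evaluates Theorems~\ref{th:bound} and~\ref{th:veto} in this case.
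With roughly one message per server per hundred service times, the best throughput is already about $0.5$, against about $0.02$ for probing.

\begin{table}[h]\centering
\begin{tabular}{ccccc}
\hline
$\tau$ & $\delta$ & dispatcher-driven & veto scheme & any algorithm\\
\hline
$2$ & $1.08\times10^{-2}$ & $\le0.022$ & $\ge0.478$ & $\le0.522$\\
$3$ & $9.20\times10^{-4}$ & $\le0.0019$ & $\ge0.331$ & $\le0.336$\\
$5$ & $9.33\times10^{-6}$ & $\le0.00002$ & $\ge0.19998$ & $\le0.20002$\\
\hline
\end{tabular}
\caption{Largest sustainable load as $N\to\infty$, for $K=2$ and $\delta=1/(\tau n_2(\tau))$.}\label{tab}
\end{table}

For $\lambda=0.9$ we have $\sigma\approx0.807$.
With $K=50$, the expression in Theorem~\ref{th:asym}(i) is about $4\times10^{-7}$, while a dispatcher-driven algorithm needs $\delta\ge0.018$.
At $\lambda=1$ no finite probing rate suffices, because $\lambda^*(\delta,K)<1$ for every~$\delta$~\cite{BBL20}, whereas Corollary~\ref{cor:full} gives $\delta^*(1,50)\le0.0016$.

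\section{Extension to non-exponential job sizes}\label{sec:ext}

Fix $\lambda<1$ and put $\tau=1/\lambda$.
We consider two classes of distributions.
\begin{enumerate}
\item[(L)] There is $\theta>0$ with $\E\ee^{\theta(S-\tau)}=1$, and $\E\ee^{\theta'S}<\infty$ for some $\theta'>\theta$.
Moreover, the law of~$S$ dominates a positive multiple of Lebesgue measure on some bounded open interval~$I$.
\item[(H)] The tail $\bar F(t)=\PP(S>t)$ is regularly varying with index $-\alpha$, where $\alpha>1$.
\end{enumerate}
Class (L) contains all gamma and hyperexponential distributions of mean one, and class (H) contains the Pareto distributions of mean one.

A veto is now no longer a regeneration point, so we let the server drain.
A round starts with an empty server, and jobs are due at times $0,\tau,2\tau,\dots$ until the first veto.
From then on no jobs are sent, and every $R$ time units the server repeats its veto unless it is empty.
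The first of these instants that passes in silence ends the round.
To make up for the time spent draining, a vanishing fraction of the servers uses a shorter spacing.

\begin{theorem}\label{th:general}
Fix $\lambda\in(0,1)$ and assume (L) or (H).
As $K\to\infty$,
\[
\delta^*(\lambda,K)\sim\frac{\lambda}{n_K(1/\lambda)}\sim
\begin{cases}
C_0\,\ee^{-\theta K/\lambda}&\text{under (L)},\\
\lambda\,\PP(S>K/\lambda)&\text{under (H)},
\end{cases}
\]
where $C_0\in(0,\infty)$ depends only on $\lambda$ and the law of~$S$.
The veto scheme with draining attains this rate asymptotically.
\end{theorem}

The proof is in Subsection~\ref{subsec:general}.
The main difficulty is that Lemma~\ref{lem:even} is not available.
Under (L) we recover log-concavity by conditioning on everything except a uniform component of the job sizes.
We then show that almost all overflows occur when their conditional probability is still tiny.

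\section{Many-server implementation and further proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:impl}}\label{subsec:impl}

A rule with weight~$p$ in the convex combination is given to $\lfloor pN\rfloor$ servers, and the remaining servers are not used.
Each server runs its rule as described in Subsection~\ref{subsec:veto}, with dummies as initial jobs.
If the rule calls for several jobs at once, their passes are issued one after the other.
Real and dummy jobs have the same size distribution, so the pass processes of the servers are independent of each other and of the arrival process.

Each round is lengthened by $\eta$ per job.
Hence the message rate is at most~$d$, and the weighted average $\nu_\eta$ of the pass rates increases to~$\nu$ as $\eta\downarrow0$.
Start each server after an independent delay, known to the dispatcher, that has the stationary residual distribution of the round length.
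After this delay, its pass process agrees with a stationary point process.

Divide time into slots of length $\eta/2$.
Passes issued in one slot are valid throughout the next, and the dispatcher spends them on the arrivals of that next slot.
As time tends to infinity, the expected number of admissions in a slot tends to $\E\min\{\Gamma,\sum_i C_i\}$.
Here $\Gamma$ is Poisson with mean $\lambda N\eta/2$, and the $C_i$ are the independent stationary pass counts of the servers in a slot.
By the law of large numbers in $L^1$, the throughput tends to $\min\{\lambda,\nu_\eta\}$ as $N\to\infty$.
Finally, let $\eta\to0$ slowly enough with~$N$. \qed

\subsection{Proofs of Proposition~\ref{prop:nK} and Theorem~\ref{th:asym}(i)}\label{subsec:walk}

We start with a representation that holds for any job size distribution.
Let $X_n=\sum_{i\le n}(S_i-\tau)$ and $u=(K-1)\tau$.
By~\eqref{eq:Em}, $J$ is the first~$n$ with $X_n-\min_{0\le j<n}X_j>u$.
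Let $\xi$ be the first $n\ge1$ with $X_n\notin(0,u]$, let $\xi_0$ be the first $n\ge1$ with $X_n\le0$, and put $q=\PP(X_\xi>u)$.
Splitting the walk at its successive minima and using Wald's identity gives
\begin{equation}\label{eq:wald}
n_K(\tau)=\E\xi/q .
\end{equation}

Now let the job sizes be exponential and $\tau>1$.
We have $\tau=\varphi(\ell)$, where $\varphi(\ell)=\ell/(1-\ee^{-\ell})$ is convex, $\varphi(0+)=1$, and $\varphi'(\ell)=(1-\sigma\tau)/(1-\sigma)\in[\frac12,1]$.
Consequently
\begin{equation}\label{eq:elem}
g(\tau)=(1-\ee^{-\ell})^2\varphi'(\ell)\,\ee^{-K\ell},\qquad \tau g(\tau)\le\ell^2\ee^{-K\ell},\qquad \ell/2\le\tau-1\le\ell .
\end{equation}
The factor in front of $\ee^{-K\ell}$ in the first formula increases with~$\ell$, and $\ell$ is a $2$-Lipschitz function of~$\tau$.
Therefore
\begin{equation}\label{eq:lip}
g(\tau_2)\ge \ee^{-2K(\tau_2-\tau_1)}g(\tau_1),\qquad 1<\tau_1\le\tau_2 .
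\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:nK}]
For any $\tau>0$, let $f(y)$ be the mean of~$J$ when the first job has to wait $y\in[0,K\tau]$ time units.
Conditioning on its sojourn time gives
\[
f(y)=1+\int_y^{K\tau}\ee^{y-s}f((s-\tau)^+)\,\mathrm ds .
\]
So $f(K\tau)=1$ and $f'(y)=f(y)-1-f((y-\tau)^+)$.
The function $w=-f'$, extended by zero to the negative axis, satisfies $w(0)=1$ and $w'(y)=w(y)-w(y-\tau)$ for almost every $y\in(0,K\tau)$.
Hence $w(y)=\sum_{0\le j\le y/\tau}\ee^{y-j\tau}(j\tau-y)^j/j!$, and integration yields~\eqref{eq:nK}.

For the bounds, put $\theta=1-\sigma$, and let $\tilde\PP$ be the law under which job sizes are exponential with rate~$\sigma$.
The density of $\PP$ with respect to $\tilde\PP$ over the first $n$ steps is $\ee^{-\theta X_n}$.
Under $\tilde\PP$ the walk has drift $1/\sigma-\tau>0$, and its overshoot~$O$ over a nonnegative level is exponential with rate~$\sigma$, so that $\tilde\E\ee^{-\theta O}=\sigma$.
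With $\tilde q=\tilde\PP(X_\xi>u)$ we obtain
\[
q=\sigma^K\tilde q,\qquad \PP(\sup\nolimits_n X_n>0)=\sigma .
\]
By time reversal, under either law the probability that $\xi_0>n$ equals the probability that $n$ is a strict ascending ladder epoch.
Summing over~$n$ gives $\E\xi_0=1/(1-\sigma)$.
Under $\tilde\PP$ the first ladder epoch has mean $1/(1-\sigma\tau)$ by Wald's identity, so the renewal theorem gives $\tilde\PP(\xi_0=\infty)=1-\sigma\tau$.

From height~$h$, the walk reaches $(-\infty,0]$ with $\tilde\PP$-probability at most $\ee^{-\theta h}$.
Under~$\PP$ it does so in at most $(h+\tau)/(\tau-1)$ steps on average.
Applying both facts with $h=X_\xi$ on $\{X_\xi>u\}$, we find
\[
(1-\sigma^K)\,\tilde q\le1-\sigma\tau\le\tilde q,\qquad
\frac1{1-\sigma}-q\,\frac{K\tau+1}{\tau-1}\le\E\xi\le\frac1{1-\sigma}.
\]
By~\eqref{eq:wald}, it follows that
\[
1-\sigma^K-g(\tau)\frac{K\tau+1}{\tau-1}\le g(\tau)n_K(\tau)\le1 .
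\]
Finally, $g(\tau)(K\tau+1)/(\tau-1)\le4K\ell\sigma^K$ by~\eqref{eq:elem}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:asym}(i)]
Put $\tau=1/\lambda$ and $g=g(\tau)$.
We must show that $\delta^*\sim\lambda g$ as $K\ell\to\infty$.
By~\eqref{eq:elem}, $K^2\tau g\to0$.
Thus the spacings $\tau_\pm=\tau(1\pm3Kg)$ satisfy $K|\tau_\pm-\tau|\to0$, and in particular $K(\tau_--1)\to\infty$.

Suppose that $0<\delta\le\min\{\lambda g,\,g(\tau_+)/\tau_+\}$.
Proposition~\ref{prop:nK} gives $\lambda^\circ(\delta,K)\le1/\tau_+$.
By Theorem~\ref{th:bound}, the throughput is then at most $\lambda/(1+3Kg)+\lambda Kg$, which is below~$\lambda$ once $Kg\le\frac12$.
So $\delta^*$ is at least this minimum, which is $(1-o(1))\lambda g$ by~\eqref{eq:lip}.

Conversely, run the veto scheme with spacing~$\tau_-$.
By~\eqref{eq:vetorates}, Proposition~\ref{prop:nK} and~\eqref{eq:lip}, its message rate is $d\le(1+o(1))\lambda g$.
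The throughput of its rule is $1/\tau_--Kd\ge\lambda(1+3Kg)-Kd$, which eventually exceeds~$\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:asym}(ii) and (iii)}\label{subsec:brown}

Let $Y_K(t)=(\Pi(K^2t)-K^2t)/K$, which converges weakly to~$B$.
The functions~$\psi$ may be arbitrarily irregular, so we need a comparison that is uniform over strategies.

\begin{lemma}\label{lem:transfer}
Fix $x,U,\eta>0$.
For all large~$K$, the following holds both for $(Y,Y')=(Y_K,B)$ and for $(Y,Y')=(B,Y_K)$.
Every strategy for~$Y$ of width~$w$ with $T\le U$ can be turned into a strategy $(\psi',T')$ for~$Y'$ of width $w+2\eta$, with $\psi'$ a step function, at a loss of at most $(1+x)\eta$ in payoff.
\end{lemma}

\begin{proof}
Take a regular grid that contains $0$ and~$U$, and let $\underline t$ and $\overline t$ denote $t$ rounded down and up to the grid.
On each grid interval, construct the increments of~$Y$ from those of~$Y'$ on that interval and an independent uniform variable.
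By the central limit theorem, this can be done so that the two total increments over the interval differ by an amount that tends to zero in probability as $K\to\infty$.
Let
\[
\rho=\inf\{t:|Y'(t)-Y(\underline t)|>\eta\}.
\]
Since $B$ is continuous and $Y_K$ converges weakly to~$B$, we can fix the grid so fine that $\PP(\rho\le U)\le\eta/U$ for all large~$K$.
None of this depends on the strategy.

Put $\psi'(t)=\psi(\underline t)$ and $T'=\overline T\wedge\rho$.
Given the uniform variables, $T'$ is a stopping time of~$Y'$.
With $f=\psi-Y$ we have
\begin{equation}\label{eq:skor}
Z(t)=\max\Big\{f(t),\ \sup_{s\le t}\,[f(t)-f(s)]\Big\}.
\end{equation}
For $t<T'$ we have $\underline t<T$, and hence
\[
Z'(t)\le Z(\underline t)+2\eta\le w+2\eta,\qquad L'(t)\le L(\underline t)+\eta\le L(T-)+\eta .
\]
Also $\E T'\ge\E T-U\PP(\rho\le U)\ge\E T-\eta$.
It remains to fix a value of the uniform variables for which the conditional payoff is at least its average.
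\end{proof}

For $0\le x<K$ put
\[
v_K(x)=V_K(1-x/K)/K=\sup_{\text{plans}}\E[xT/K^2-L(T)/K].
\]
Theorem~\ref{th:exact} then reads
\begin{equation}\label{eq:scaled}
K^2\delta^*(1-y/K,K)=\sup_{y<x<K}\frac{x-y}{v_K(x)} .
\end{equation}

\paragraph{Step 1: a priori bounds}

The function $v_K$ is convex and nondecreasing with $v_K(0)=0$, so $x/v_K(x)$ is nonincreasing.
By Corollary~\ref{cor:full} it is at most~$4$.
We also have
\[
K^2\delta^*(1-x/K,K)\le\frac{x}{v_K(x)}\le2K^2\delta^*(1-x/(2K),K).
\]
The second inequality follows from~\eqref{eq:scaled}.
For the first, note that a plan with positive value at~$x$ has throughput above $1-x/K$, so that $1/\E T\ge\delta^*(1-x/K,K)$.

If $\lambda=1-x/K$, then $K\ell\to2x$ and
\begin{equation}\label{eq:ht}
K^2(1-\sigma)(\lambda-\sigma)\sigma^K\to2x^2\ee^{-2x}.
\end{equation}
Part~(i) says that $\delta^*/((1-\sigma)(\lambda-\sigma)\sigma^K)$ is uniformly close to one once $K\ell$ is large.
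Applying this for large fixed~$x$, and using monotonicity for smaller~$x$, we conclude that
\begin{equation}\label{eq:apriori}
\limsup_{K\to\infty}v_K(x)<\infty\ \text{ for all }x,\qquad \lim_{x\to\infty}\limsup_{K\to\infty}\frac{x}{v_K(x)}=0 .
\end{equation}

\paragraph{Step 2: convergence of $v_K$ to $v$}

Fix $x>0$.
By Brownian scaling, the best payoff for~$B$ at width~$w$ is $w\,v(wx)$.

A plan with nonnegative value at~$x$ has $\E T/K^2\le v_K(x+1)$.
By~\eqref{eq:restart}, applied at time $UK^2$, cutting the plan off at that time reduces its value by at most
\[
\PP(T>UK^2)\,v_K(x)\le v_K(x)v_K(x+1)/U .
\]
After rescaling, the truncated plan is a strategy of width one for~$Y_K$, with $\psi(t)=(A(K^2t)-K^2t)/K$, and its payoff is at least its value.
Apply Lemma~\ref{lem:transfer}, let $K\to\infty$, and then let $U\to\infty$ using~\eqref{eq:apriori}.
This gives
\begin{equation}\label{eq:vup}
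\limsup_{K\to\infty} v_K(x)\le(1+2\eta)\,v((1+2\eta)x)+(1+x)\eta .
\end{equation}

In the other direction, start from a strategy of width $1-3\eta$ for~$B$, with $\eta<\frac13$.
Lemma~\ref{lem:transfer} gives a strategy $(\psi',T')$ of width $1-\eta$ for~$Y_K$.
Put
\[
\chi(t)=t+K\psi'(t/K^2),\qquad A(t)=\max\Big\{K,\ \sup_{s\le t}\,\lfloor\chi(s)\rfloor\Big\}.
\]
Then $A>\chi-1$ everywhere, so $L(t)\le KL'(t/K^2)+1$.
Unless $T'=0$, we have $Q(0)=K$.
The queue grows only at jumps of~$A$, where $A\le\chi$.
At such a time $t<K^2T'$, formula~\eqref{eq:skor} with $f=A-\Pi$ gives $Q(t)\le KZ'(t/K^2)+1$, which is at most~$K$ for $K\ge1/\eta$.
So $(A,K^2T')$ is a plan.
At most one completion is wasted at the stopping time itself, so its value is at least the payoff of $(\psi',T')$ minus $2/K$.
Hence
\begin{equation}\label{eq:vlow}
\liminf_{K\to\infty} v_K(x)\ge(1-3\eta)\,v((1-3\eta)x)-(1+x)\eta .
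\end{equation}

By~\eqref{eq:apriori} and~\eqref{eq:vlow}, the convex function $v$ is finite, and therefore continuous on $(0,\infty)$.
Letting $\eta\downarrow0$ in~\eqref{eq:vup} and~\eqref{eq:vlow} shows that $v_K\to v$.
By monotonicity the convergence is locally uniform on $(0,\infty)$, and Step~1 gives $v(x)\ge x/4$.

\paragraph{Step 3: the slope of $v$ at zero}

Let $x\le1$, and take a strategy of width one for~$B$ with nonnegative payoff.
Then $\E T\le v(2)$ and $\E L(T-)\le x\,v(2)$.
Put $\rho=\inf\{t:L(t)>\eta\}$.
By Markov's inequality, $\PP(\rho<T)\le x\,v(2)/\eta$.

Before $T\wedge\rho$ we have $-\eta\le\psi-B\le1$.
Anderson's inequality~\cite{Anderson55} states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law.
Applying it on finer and finer time grids yields
\[
\PP(T\wedge\rho>t)\le\PP\big(|B(s)|\le(1+\eta)/2\text{ for all }s\le t\big).
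\]
Hence $\E[T\wedge\rho]\le(1+\eta)^2/4$.

On $\{\rho<T\}$, and given the past up to~$\rho$, the continuation is again a strategy of width one, with function $t\mapsto\psi(\rho+t)-B(\rho)+L(\rho)$.
Its payoff is at most $v(x)$.
Taking the supremum over strategies, we obtain
\[
v(x)\le x(1+\eta)^2/4+v(x)\,x\,v(2)/\eta .
\]
Letting $x\downarrow0$ and then $\eta\downarrow0$ shows that $v(x)/x\to1/4$.
Thus $\Phi(0)=4$, and $0<\Phi\le4$.

\paragraph{Step 4: conclusion}

Let $y_K=K(1-\lambda)\to y$, and use~\eqref{eq:scaled} at~$y_K$.
By~\eqref{eq:apriori} and the monotonicity of $x/v_K(x)$, the ratios at large~$x$ are uniformly small, both in~\eqref{eq:scaled} and in the definition of~$\Phi$.
If $y>0$, locally uniform convergence therefore gives $K^2\delta^*\to\Phi(y)$.
If $y=0$, then $K^2\delta^*\le4$, while its lower limit is at least $x/v(x)$ for every $x>0$, so the limit is~$4$.
The behavior of $\Phi$ at infinity follows from part~(i) and~\eqref{eq:ht}.
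This proves~(ii).

For~(iii), note that every sequence of pairs $(\lambda,K)$ has a subsequence of one of the following three kinds.
\begin{itemize}
\item $\sigma^K\to0$. Then $\delta^*/\Delta\to1$ by~(i).
\item $K\to\infty$ and $K(1-\lambda)\to y<\infty$. Then $K^2\Delta\to y^2/(2\sinh^2y)$, read as $\frac12$ at $y=0$, and the ratio has a finite positive limit by~(ii).
\item $K$ is constant and $\lambda$ is bounded away from zero. Then $\Delta$ is bounded away from zero and infinity by continuity, and so is $\delta^*$ by Theorem~\ref{th:bound} and Corollary~\ref{cor:full}.
\end{itemize}
Hence $\delta^*/\Delta$ cannot tend to zero or infinity along any sequence. \qed

\subsection{Proof of Theorem~\ref{th:general}}\label{subsec:general}

We use two published results on the maximum of the walk~$X$ before time~$\xi_0$.
Note that $q=\PP(\max_{j<\xi_0}X_j>u)$.
\begin{itemize}
\item If the increments are non-lattice, $\E\ee^{\theta X_1}=1$ and $\E|X_1|\ee^{\theta X_1}<\infty$, then $\ee^{\theta u}q$ has a finite positive limit as $u\to\infty$~\cite{Iglehart72}.
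\item If the increments have finite negative mean and a regularly varying right tail, then $q\sim\E\xi_0\,\PP(X_1>u)$~\cite{Asmussen98,FZ03}.
\end{itemize}
Write $n=n_K(\tau)$.
Since $\E\xi\uparrow\E\xi_0<\infty$, identity~\eqref{eq:wald} shows that $n\,\ee^{-\theta K\tau}$ has a finite positive limit under (L), and that $n\bar F(K\tau)\to1$ under (H).
It remains to prove that $\delta^*\sim\lambda/n$.

\paragraph{Upper bound}

Take $p=2$ under (L) and $p\in(1,\alpha)$ under (H).
The work~$W$ present at the first veto is at most $S_J+\dots+S_{J+K-1}$.
By Wald's identity, $\E S_J^p\le\E\sum_{i\le J}S_i^p=n\,\E S^p$, so
\[
\E W\le w:=K+(n\,\E S^p)^{1/p}.
\]
Put $\varepsilon=\sqrt{w/n}$, which tends to zero, and $R=\varepsilon n$.
A round contains $\lceil W/R\rceil$ messages, which is at most $1+\varepsilon$ in expectation.
Its draining phase has mean length at most $w+R\le2\varepsilon n$.
So the rule has throughput at least $1/(\tau+2\varepsilon)$ and message rate at most $(1+\varepsilon)\lambda/n$.

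Fix a spacing $\tau_1\in(1,\tau)$, and put $n_1=n_K(\tau_1)$.
If $n_1/K\to\infty$, the same construction with spacing~$\tau_1$ has limiting throughput $1/\tau_1>\lambda$ and message rate $O(1/n_1)$.
Giving it to a fraction $O(\varepsilon)$ of the servers raises the average throughput to~$\lambda$.
By Proposition~\ref{prop:impl}, it suffices to choose $\tau_1$ such that $n_1/K\to\infty$ and $\varepsilon n/n_1\to0$.

Under (H) any $\tau_1$ will do, because $n/n_1$ is bounded.
Under (L) we have $\varepsilon n=O(\ee^{0.75\,\theta K\tau})$.
Since $\E\ee^{0.9\theta(S-\tau)}<1$, we can choose $\tau_1\ge0.9\tau$ with $\E\ee^{0.9\theta(S-\tau_1)}\le1$.
The maximal inequality for the exponential supermartingale and~\eqref{eq:wald} then give $n_1\ge\ee^{0.81\,\theta(K-1)\tau}$, as required.

\paragraph{Lower bound under (H)}

Fix $\eta\in(0,1)$.
For large~$K$,
\[
\bar F(K\tau y)\ge\bar F(K\tau)\,(1-\eta+\alpha-\alpha y)\qquad\text{for all }y\ge0 .
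\]
To see this, choose $y_0>0$ with $y_0^{-\alpha}>2+\alpha$.
On $[y_0,1+1/\alpha]$ the ratio $\bar F(K\tau y)/\bar F(K\tau)$ converges uniformly to $y^{-\alpha}\ge1+\alpha-\alpha y$.
Smaller~$y$ are covered by monotonicity, and for larger~$y$ the right-hand side is negative.

Keep only those constraints in~\eqref{eq:Em} that involve a single job.
Each gap occurs in at most $K$ of them, so
\[
-\log P_m(x)\ge\sum_{j=1}^m\bar F(x_j+\dots+x_{j+K-1})\ge\bar F(K\tau)\big[(1-\eta+\alpha)m-\alpha\lambda|x|\big].
\]
Since $K\bar F(K\tau)\to0$, Lemma~\ref{lem:count} gives $(1+o(1))\delta^*\ge(1-\eta)\lambda\bar F(K\tau)$.

\paragraph{Lower bound under (L)}

Let $m=\lceil K^{3/2}\rceil$.
The proof has four steps.

\emph{Overflow within $m$ evenly spaced jobs.}
We first show that
\begin{equation}\label{eq:window}
1-P_m(\tau)\ge(1-o(1))\,m/n .
\end{equation}
Since $\E\ee^{\theta X_1/2}<1$, the Chernoff bound gives an integer~$C_1$ such that $\zeta:=\PP(X_i>0\text{ for some }i>C_1K)$ is $o(1/n)$.
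Put $m'=m-C_1K$.

The first overflow is caused by a run of jobs $j,\dots,J$.
Either this run is longer than $C_1K$, or it lies within the jobs $km'+1,\dots,km'+m$ for some $k\ge0$ with $km'<J$.
For every~$i$, the event $\{J\ge i\}$ is independent of $S_i,S_{i+1},\dots$.
A union bound thus gives
\[
1\le\zeta\sum_{j\ge1}\PP(J\ge j)+(1-P_m(\tau))\sum_{k\ge0}\PP(J>km')\le\zeta n+(1-P_m(\tau))\Big(1+\frac n{m'}\Big),
\]
and~\eqref{eq:window} follows.

\emph{Conditioning.}
By (L), we can generate each $S_i$ by tossing a coin and, with positive probability, drawing $S_i$ uniformly from~$I$.
Let $\omega$ consist of all coin tosses and all job sizes that were not drawn in this way, and put $\bar S_i=\E[S_i\mid\omega]$.
By Pr\'ekopa's theorem,
\[
h(x)=-\log\PP(E_m(x)\mid\omega)
\]
is convex in~$x$, and it is nonincreasing in every coordinate.
Let $G$ be the event that
\[
\sum_{i=j}^{k}(\bar S_i-\tau)\le(K-1)\tau-K^{0.9}-1\qquad\text{for all }1\le j\le k\le m .
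\]
Jensen's inequality is strict here, so $\E\ee^{\theta(\bar S_1-\tau)}<1$.
Hence $\E\ee^{\theta_2(\bar S_1-\tau)}\le1$ for some $\theta_2>\theta$, and
\begin{equation}\label{eq:Gc}
\PP(G^c)\le m^2\ee^{-\theta_2((K-1)\tau-K^{0.9}-1)}=o(1/n).
\end{equation}

\emph{An affine bound for $m$ jobs.}
Let $x^0$ have all coordinates equal to~$\tau$, and let $x^1$ have all coordinates equal to $\tau-1/(m+K)$.
On~$G$, the event $E_m(x^1)$ can fail only if some sum of consecutive terms $S_i-\bar S_i$ exceeds $K^{0.9}$.
By Hoeffding's inequality, this has conditional probability at most
\[
\epsilon_K=m^2\exp\big(-2K^{1.8}/(m|I|^2)\big),
\]
which decays faster than any power of~$K$.
So $h(x^0)\le h(x^1)\le2\epsilon_K$ on~$G$ for large~$K$.

In particular, on~$G$ the function $h$ is finite near~$x^0$.
Let $-\kappa$ be its subgradient of least Euclidean norm at~$x^0$.
Then $\kappa\ge0$ and
\[
h(x)\ge\hat h(x):=h(x^0)-\kappa\cdot(x-x^0).
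\]
Taking $x=x^1$ shows that $|\kappa|\le2(m+K)\epsilon_K$.
Therefore, for all $x\ge0$,
\[
\hat h(x)\le\hat h(0)\le\eta_K:=2\epsilon_K(1+\tau(m+K))\to0 .
\]
It follows that $1-\ee^{-h(x)}\ge(1-\eta_K)\hat h(x)$ on~$G$.
Indeed, this is trivial if $\hat h(x)\le0$, and otherwise it follows from $1-\ee^{-t}\ge t(1-t)$.
Taking expectations over~$G$, we obtain
\begin{equation}\label{eq:affine}
1-P_m(x)\ge c-\beta\cdot x\qquad\text{for all }x\in\R_+^{m+K-1},
\end{equation}
where $c=(1-\eta_K)\E[\hat h(0);G]\in[0,\eta_K]$ and $\beta=(1-\eta_K)\E[\kappa;G]\ge0$.
Since $h\ge1-\ee^{-h}$, the estimates~\eqref{eq:window} and~\eqref{eq:Gc} give
\begin{equation}\label{eq:tangent}
c-\tau|\beta|=(1-\eta_K)\E[h(x^0);G]\ge(1-\eta_K)\big(1-P_m(\tau)-\PP(G^c)\big)\ge(1-o(1))\frac mn .
\end{equation}

\emph{Timetables of any length.}
Let $M\ge m$ and $x\in\R_+^{M+K-1}$.
For $k=0,\dots,M-m$, consider the constraints of $E_M(x)$ that involve only the jobs $k+1,\dots,k+m$.
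They hold with probability $P_m(x_{k+1},\dots,x_{k+m+K-1})$, and they are independent as $k$ runs through a residue class modulo~$m$.
Use $-\log t\ge1-t$ and~\eqref{eq:affine}, and average over the residue classes:
\[
-\log P_M(x)\ge\frac1m\sum_{k=0}^{M-m}\Big(c-\sum_i\beta_ix_{k+i}\Big)\ge\frac cm\,M-\frac{|\beta|}m\,|x|-c .
\]
For $M<m$ the last expression is nonpositive, so this bound holds for all~$M$.
Lemma~\ref{lem:count} and~\eqref{eq:tangent} now yield
\[
\Big(1+c+\frac{cK}m\Big)\delta^*(\lambda,K)\ge\frac{c\lambda-|\beta|}m\ge(1-o(1))\frac\lambda n .
\]
Since $c\to0$ and $K\le m$, the proof is complete. \qed

\section{Conclusion}\label{sec:concl}

We have determined how many messages a strict queue limit requires when the form of the feedback is unrestricted.
For exponential job sizes and large~$K$, the dispatcher-driven cost of order $1/K$ falls to an explicit multiple of $\sigma^K$ at any fixed load below one, and full load can be sustained at a rate asymptotic to $4/K^2$.
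Outside the window where $1-\lambda$ is of order $1/K$ or smaller, it is asymptotically optimal to offer jobs at a constant pace and let a server speak only when it is full.
At fixed load, periodic offers with vetoes remain asymptotically optimal for the job size classes (L) and~(H).

Three questions remain.
First, the function $\Phi$ is characterized by a variational problem, but we know it explicitly only at zero and asymptotically at infinity.
Second, the FCFS assumption is immaterial for exponential job sizes, but for other distributions preemptive scheduling might reduce the message rate, especially with heavy tails.
Third, silence is a guarantee only if a veto cannot be late or lost, so the trade-off over an imperfect channel calls for a separate analysis.

\begin{thebibliography}{99}

\bibitem{AGH03}
E.~Altman, B.~Gaujal and A.~Hordijk.
\emph{Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity}.
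Lecture Notes in Mathematics 1829, Springer, 2003.

\bibitem{Anderson55}
T.W.~Anderson.
The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
\emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem{Asmussen98}
S.~Asmussen.
Subexponential asymptotics for stochastic processes: extremal behavior, stationary distributions and first passage probabilities.
\emph{Ann. Appl. Probab.}, 8:354--374, 1998.

\bibitem{BBL19}
M.~van der Boor, S.~Borst and J.~van Leeuwaarden.
Hyper-scalable JSQ with sparse feedback.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 3(1), Article~4, 2019.

\bibitem{BBL20}
M.~van der Boor, S.~Borst and J.~van Leeuwaarden.
Optimal hyper-scalable load balancing with a strict queue limit.
arXiv:2012.08357, 2020.

\bibitem{BBZ20}
M.~van der Boor, M.~Zubeldia and S.~Borst.
Zero-wait load balancing with sparse messaging.
\emph{Oper. Res. Lett.}, 48(3):368--375, 2020.

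\bibitem{FZ03}
S.~Foss and S.~Zachary.
The maximum on a random time interval of a random walk with long-tailed increments and negative drift.
\emph{Ann. Appl. Probab.}, 13:37--53, 2003.

\bibitem{GTZ18}
D.~Gamarnik, J.N.~Tsitsiklis and M.~Zubeldia.
Delay, memory, and messaging tradeoffs in distributed service systems.
\emph{Stochastic Systems}, 8:45--74, 2018.

\bibitem{Hajek83}
B.~Hajek.
The proof of a folk theorem on queuing delay with applications to routing in networks.
\emph{J. ACM}, 30:834--851, 1983.

\bibitem{HMY08}
B.~Hajek, K.~Mitzel and S.~Yang.
Paging and registration in cellular networks: jointly optimal policies and an iterative algorithm.
\emph{IEEE Trans. Inform. Theory}, 54:608--622, 2008.

\bibitem{HKV22}
T.~Hellemans, G.~Kielanski and B.~Van Houdt.
Performance of load balancers with bounded maximum queue length in case of non-exponential job sizes.
arXiv:2201.03905, 2022.

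\bibitem{Iglehart72}
D.L.~Iglehart.
Extreme values in the GI/G/1 queue.
\emph{Ann. Math. Statist.}, 43:627--635, 1972.

\bibitem{JMZ11}
K.~Jagannathan, E.~Modiano and L.~Zheng.
On the role of queue length information in network control.
\emph{IEEE Trans. Inform. Theory}, 57(9), 2011.

\bibitem{Lu11}
Y.~Lu, Q.~Xie, G.~Kliot, A.~Geller, J.R.~Larus and A.~Greenberg.
Join-Idle-Queue: a novel load balancing algorithm for dynamically scalable web services.
\emph{Performance Evaluation}, 68:1056--1071, 2011.

\bibitem{MK22}
G.~Mendelson and X.~Kuang.
Load balancing using sparse communication.
\emph{Operations Research}, doi:10.1287/opre.2022.0359; arXiv:2206.02410.

\bibitem{Mitzenmacher01}
M.~Mitzenmacher.
The power of two choices in randomized load balancing.
\emph{IEEE Trans. Parallel Distrib. Syst.}, 12:1094--1104, 2001.

\bibitem{Prekopa73}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
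\emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{Stolyar15}
A.L.~Stolyar.
Pull-based load distribution in large-scale heterogeneous service systems.
\emph{Queueing Systems}, 80:341--361, 2015.

\bibitem{VDK96}
N.D.~Vvedenskaya, R.L.~Dobrushin and F.I.~Karpelevich.
Queueing system with selection of the shortest of two queues: an asymptotic approach.
\emph{Problemy Peredachi Informatsii}, 32(1):20--34, 1996.

\bibitem{Whittle88}
P.~Whittle.
Restless bandits: activity allocation in a changing world.
\emph{J. Appl. Probab.}, 25A:287--298, 1988.

\end{thebibliography}

\end{document}
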